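# The Size of Exact Messages in Tree-Structured Constrained MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference under non-convex linear constraints can be performed exactly on trees by passing piecewise messages. For separable piecewise polynomial and exponentiated polynomial factors, Kurscheidt et al. (2026) bound the number of pieces by $(nqc)^{O(h)}$. Here $n$ is the number of variables, $q$ the degree, $c$ the number of boundary lines per factor and $h$ the height of the tree.

We determine, up to constants in the exponents, how far this bound can be improved. The worst case lies between $(n-h)\,q\,c^{h-1}$ and $(nq)^{O(1)}(c+1)^{O(h)}$, so the height never has to enter the exponent of $n$ or $q$. We also show that the density alone can force superlinear growth. We construct Gaussian Potts models on trees of logarithmic diameter, constrained only to a box, whose messages have $\Omega(n^{1.29})$ pieces. Under the Strong Exponential Time Hypothesis, no algorithm computes the MAP value of all such models in time $O(n^{1.29})$.

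## 1 Intro

A probabilistic model that must respect hard constraints predicts by maximizing its density over a feasible region. Often the region is non-convex and the density is multimodal. Kurscheidt et al. (2026) introduced MpMap, an exact message-passing algorithm for such problems on trees. They analyze it for two families of separable factors: piecewise polynomials, $\Omega^{\mathsf{PP}}$, and piecewise exponentiated polynomials, $\Omega^{\mathsf{PEP}}$. For diameter $d$, their Appendix A.5 bounds the number of pieces by

$$O\big(c^{5d+1}(n-d)^{2d}q^{2d}(2n)^{d+1}(d!)^2\big)\quad\text{and}\quad O\big(d\,c^{5d+1}(2n)^{d+1}q^{2d}\big),$$

respectively. Even for factors of constant size, these bounds are polynomial only at constant diameter.

Pieces have two sources. Constraints copy existing breakpoints, as they also do in integration. Maximization creates further breakpoints wherever two competing densities cross. We ask how much growth each source can cause.

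First, **C1)** we prove lower bounds (Sec. 4). An elementary construction gives $(n-h)qc^{h-1}$ pieces. Our main example has $c=1$ and $q=2$, so there is no copying, yet it has $\Omega(n^{\log_5 8})$ pieces. Under the Strong Exponential Time Hypothesis (SETH), the same exponent limits every algorithm.

Second, **C2)** we prove an upper bound of $(nq)^{O(1)}(c+1)^{O(h)}$ for both families (Sec. 5). With factors of constant size, messages therefore remain polynomial up to logarithmic diameter, and in the worst case no further.

Lastly, **C3)** we show that every $(\max,+)$ formula of univariate polynomials has a number of pieces polynomial in its size and degree. Potts models thus have polynomial-size messages on trees of any diameter.

## 2 Exact Messages Under Non-Convex Linear Constraints

**Notation.** The variables $X_v$ are the $n$ nodes of a rooted tree of height $h$, and each is confined to a compact interval. Rooting at a center gives $h=\lceil d/2\rceil$. We write $\mathrm{pa}(v)$ for the parent of $v$.

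We work in log-space. The functions $f_v(x)$ and $f_{v,\mathrm{pa}(v)}(x,y)$ are the logarithms of the univariate and bivariate factors. They equal $-\infty$ where a constraint fails.

**Definition 2.1 (Separable instance).** A function is *basic* if it has the form $P+\log|Q|$, with $P,Q$ real univariate polynomials of degree at most $q$ and $\log 0=-\infty$. An instance has parameters $(n,q,c,h)$, all positive, if the following hold within the bounding intervals.

1. Each $f_v$ is basic on every cell of a subdivision by at most $c$ points.
2. Each $f_{v,\mathrm{pa}(v)}$ has the form $\alpha(x)+\tilde\alpha(y)$, with $\alpha,\tilde\alpha$ basic, on every face of an arrangement of at most $c$ lines.

Faces of all dimensions are included, so strict inequalities and equalities are allowed. The definition covers $\Omega^{\mathsf{PP}}$, $\Omega^{\mathsf{PEP}}$ and their products.

**Messages and pieces.** The log-messages are

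$$M_v(x)=f_v(x)+\sum_{w:\,\mathrm{pa}(w)=v}m_w(x),\qquad m_v(y)=\sup_x\big[f_{v,\mathrm{pa}(v)}(x,y)+M_v(x)\big].$$

A *breakpoint* of a function is a point with no neighborhood on which the function is real-analytic or identically $-\infty$. The *pieces* are the open intervals that remain when the breakpoints are removed. Let $\mathcal N(n,q,c,h)$ be the largest number of pieces of a message, over all instances with these parameters.

## 3 The SoTA of Message Size

**General linear constraints.** Zeng et al. (2020) bound the pieces in weighted model integration on trees by $O((4nc)^{2d+2})$. Kurscheidt et al. (2026) adapt that analysis to maximization, paying at every level for the crossings of polynomials. We know of no sharper published bound for their families.

**Quadratic objectives on trees.** Several dynamic programs with piecewise quadratic messages have only $O(n)$ pieces. Examples are least-squares segmentation on chains (Rigaill, 2015), convex quadratic optimization with indicators on trees (Bhathena et al., 2024), and box-constrained quadratic programming on forests (Del Pia & Khajavirad, 2026). For truncated total variation on trees, Kolmogorov et al. (2016) obtain an exponential upper bound. Our example shows that the linear bound for segmentation fails on trees.

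**Parametric optimization.** With linear weights, series-parallel shortest paths, $(\max,+)$ formulas and optimal rooted subtrees have linearly many pieces (Correa et al., 2017; Hrubeš & Yehudayoff, 2021; Carlson & Eppstein, 2006). General shortest path problems, in which subproblems are shared, can have $n^{\Omega(\log n)}$ pieces (Carstensen, 1983; Mulmuley & Shah, 2001). For weights of degree $q$, Gajjar & Radhakrishnan (2019) prove the upper bound $n^{\log n+(\alpha(n)+O(1))^q}$, with $\alpha$ the inverse Ackermann function.

Our example borrows nested parameter intervals from these lower bounds, and simultaneous gadget substitution from Eppstein (2021). It gains from curvature and shares no subproblems.

**Counting zeros.** Our upper bound uses Wronskians, following Voorhoeve & van der Poorten (1975) and Koiran et al. (2015). It also uses growth conditions of the kind studied by Roytwarf & Yomdin (1997), and a weak form of a lemma of Goemans on signed sums (see Radzik, 1998).

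## 4 Lower Bounds for Constrained MAP

**What constraints can force.** We begin with the familiar effect of a disjunction, which places several copies of a message side by side.

**Proposition 4.1.** For $n>h$, we have $\mathcal N(n,q,c,h)\ge(n-h)\,q\,c^{h-1}$. This holds within each of $\Omega^{\mathsf{PP}}$ and $\Omega^{\mathsf{PEP}}$.

One might expect this to be essentially exact: each variable supplies $q$ breakpoints, and each level copies them $c$ times. Messages with $c=1$ and constant degree would then have linear size. The following models show otherwise.

**Definition 4.2 (Gaussian Potts tree).** The variables range over $[-1,1]$, there are no other constraints, and the unnormalized log-density is

$$\sum_v p_v(x_v)-\sum_{v\ne\mathrm{root}}\gamma_v\,[\![x_v\ne x_{\mathrm{pa}(v)}]\!].$$

Here each $p_v$ is a strictly concave quadratic and each $\gamma_v>0$.

These models belong to $\Omega^{\mathsf{PEP}}$ with $q=2$ and $c=1$. Their MAP problem is weighted least-squares segmentation of a tree.

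**Theorem 4.3 (Superlinear Gaussian messages).** Let $\beta=\log_5 8>1.29$.

(a) For every $k\ge1$ there is a Gaussian Potts tree with $n=2\cdot5^k$ variables and diameter at most $6k+1$ in which, for every choice of root, some message has at least $8^k=(n/2)^\beta$ pieces.

(b) Assume SETH and let $\varepsilon>0$. No algorithm decides in time $O(n^{\beta-\varepsilon})$ whether the maximum log-density of a Gaussian Potts tree is positive. This holds even for diameter $O(\log n)$ and rational parameters of $O(\log n)$ bits.

The discontinuity of the penalty plays no role. Both parts also hold for the continuous truncated total variation penalty $\min(\gamma_v,\tau|x_v-x_{\mathrm{pa}(v)}|)$ with a suitable slope $\tau$, in which case $c=3$.

**Eight parabolas from five.** Let $\mathcal A$ be the set of the eight positive divisors of $24$. For $A\in\mathcal A$ and a quadratic $p$, put

$$\lambda_A=\frac{24}{|A^2-24|},\qquad p_A(y)=\lambda_A\,p(y-A).$$

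The divisors form four pairs $(A,A^*)$ with $A^*=24/A$:

| $(A,A^*)$ | $(24,1)$ | $(12,2)$ | $(8,3)$ | $(6,4)$ |
|---|---|---|---|---|
| $\lambda_A$ | $1/23$ | $1/5$ | $3/5$ | $2$ |
| $\lambda_{A^*}$ | $24/23$ | $6/5$ | $8/5$ | $3$ |

In each pair, $\lambda_{A^*}(A^*)^j-\lambda_AA^j$ equals $1,0,-24$ for $j=0,1,2$. Taylor expansion gives $p_{A^*}-p_A=p-12p''$, which is the same for all four pairs. Hence

$$\max_{A\in\mathcal A}p_A=\max(p_{24},p_{12},p_8,p_6)+\max(0,\,p-12p'').\tag{1}$$

**Example 4.4 (The gadget in action).** For $p(y)=-y^2$, the right side of (1) is

$$\max\Big(-\tfrac1{23}(y-24)^2,\,-\tfrac15(y-12)^2,\,-\tfrac35(y-8)^2,\,-2(y-6)^2\Big)+\max(0,24-y^2).$$

It uses five nonzero quadratics and attains its maximum, zero, at all eight divisors of $24$.

Identity (1) holds for every quadratic, so we can apply it at all nodes of a tree at once, rescale, and repeat. Each round multiplies the number of nodes by five and the number of global maxima by eight. Appendix A gives the proof.

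**Without separability.** Our last example shows that the upper bound of the next section needs separable factors.

**Proposition 4.5.** For all $q,h\ge1$, there is a chain of height $h$, with box constraints and non-separable exponentiated polynomial factors of degree $2q$, whose final message has at least $q^h$ breakpoints.

## 5 An Upper Bound That Matches Up to a Polynomial

**Theorem 5.1 (Size of messages).** There is an absolute constant $\kappa$ such that

$$\mathcal N(n,q,c,h)\le(nq)^\kappa(c+1)^{\kappa h}.$$

Consequently, for $c,h\ge2$ and $n\ge2h$,

$$\log\mathcal N(n,q,c,h)=\Theta\big(\log(nq)+h\log c\big).$$

One step of MpMap takes polynomially many operations in the size and degree of its inputs. Suppose that equal adjacent pieces are merged and that real arithmetic and root finding have unit cost. Then Theorem 5.1 makes MpMap fixed-parameter tractable in $(c,d)$ for both families. We make no claim about the bit complexity of comparing the algebraic numbers that arise.

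**Theorem 5.2 (Formulas).** A $(\max,+)$ formula with $s\ge2$ leaves, each a basic function restricted to an interval, has $(sq)^{O(1)}$ pieces. In particular:

1. Potts models with basic univariate log-factors and nonnegative penalties have messages with $(nq)^{O(1)}$ pieces on every tree with $n\ge2$ nodes.
2. The parametric shortest path value of a two-terminal series-parallel digraph with $s$ arcs and weights of degree $q$ has $(sq)^{O(1)}$ pieces.

The construction behind Theorem 4.3 is itself a formula of linear size. In each of these statements, the exponent of $s$ or $n$ must therefore be at least $\log_5 8$.

**Why the degree is paid for only once.** One comparison can create as many breakpoints as the degree of the pieces compared. A level-by-level analysis pays this price $h$ times. However, on an interval where nothing changes below depth $t$, the top $t$ levels of a binary formula work in a linear space of dimension at most $2^t$. After a further subdivision, the oscillation of this space is controlled by its dimension alone.

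We show that passing from the space at depth $2t$ to the space at depth $t$ costs a subdivision factor of $2^{O(t)}$, regardless of the degree. The exponents of these factors form a geometric series. Appendix B gives the proof.

## 6 Conclusion

For separable factors on trees, the worst-case message size is polynomial in the number of variables and the degree, and exponential only in $h\log(c+1)$. Crossings of densities nevertheless have a real cost: they make Gaussian Potts messages superlinear and, under SETH, rule out near-linear algorithms.

Our constant $\kappa$ is large, and we have not tried to optimize it. The exact exponent remains open, even for Gaussian Potts trees.

## References

- Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178, 2024.
- Brent, R. P. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.
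- Carlson, J. and Eppstein, D. The weighted maximum-mean subtree and other bicriterion subtree problems. *SWAT*, 2006.
- Carstensen, P. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
- Correa, J., Harks, T., Kreuzen, V., and Matuschke, J. Fare evasion in transit networks. *Operations Research*, 2017.
- Del Pia, A. and Khajavirad, A. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.
- Eppstein, D. A stronger lower bound on parametric minimum spanning trees. arXiv:2105.05371, 2021.
- Gajjar, K. and Radhakrishnan, J. Parametric shortest paths in planar graphs. *FOCS*, 2019.
- Hrubeš, P. and Yehudayoff, A. Shadows of Newton polytopes. *CCC*, 2021.
- Impagliazzo, R. and Paturi, R. On the complexity of k-SAT. *JCSS*, 2001.
- Koiran, P., Portier, N., and Tavenas, S. A Wronskian approach to the real τ-conjecture. *J. Symbolic Computation*, 2015.
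- Kolmogorov, V., Pock, T., and Rolínek, M. Total variation on a tree. *SIAM J. Imaging Sciences*, 2016.
- Kurscheidt, L., Masina, G., Sebastiani, R., and Vergari, A. The theory and practice of MAP inference over non-convex constraints. arXiv:2602.08681, 2026.
- Mulmuley, K. and Shah, P. A lower bound for the shortest path problem. *JCSS*, 2001.
- Radzik, T. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
- Rigaill, G. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Société Française de Statistique*, 2015.
- Roytwarf, N. and Yomdin, Y. Bernstein classes. *Ann. Inst. Fourier*, 1997.
- Titchmarsh, E. C. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford, 1986.
- Voorhoeve, M. and van der Poorten, A. J. Wronskian determinants and the zeros of certain functions. *Indag. Math.*, 1975.
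- Zeng, Z., Morettin, P., Yan, F., Vergari, A., and Van den Broeck, G. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. *ICML*, 2020.

## Appendix A: Proofs of the Lower Bounds

### A.1 The Two Elementary Constructions

*Proof of Proposition 4.1.* All variables range over $[0,1]$. Take a path $Y_0,\dots,Y_{h-1}$ rooted at $Y_0$, with constraints $\bigvee_{j=0}^{c-1}(Y_{i+1}=cY_i-j)$. Attach leaves $Z_1,\dots,Z_{n-h}$ to $Y_{h-1}$.

Choose monic polynomials $P_i$ of degree $q$ whose $(n-h)q$ roots are distinct points of $(0,1)$. The factor on the $i$-th leaf edge is $\exp P_i(y)$ if $z_i\le1/2$, and $1$ otherwise. For $\Omega^{\mathsf{PP}}$, use $1+P_i$ in place of $\exp P_i$. It is positive because $|P_i|<1$ on $[0,1]$.

The message of this leaf has a kink at each root of $P_i$ and no other breakpoint in $(0,1)$. So the sum of the leaf messages has $(n-h)q$ breakpoints there. On each interval $(j/c,(j+1)/c)$, a path edge turns its incoming message $M$ into $M(cy-j)$. Each of the $h-1$ path edges therefore multiplies the number of breakpoints in $(0,1)$ by at least $c$. ∎

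*Proof of Proposition 4.5.* Let $T_q$ be the Chebyshev polynomial. Take $Y_0,\dots,Y_{h-1}\in[-1,1]$ and $Y_h\in[0,1]$, with log-density $-\sum_{i<h}(y_{i+1}-T_q(y_i))^2$. The $h$-fold composite of $T_q$ is $T_{q^h}$. The message at $Y_0$ is thus zero where $T_{q^h}\ge0$ and, by compactness, negative elsewhere. Each of the $q^h$ sign changes of $T_{q^h}$ is a breakpoint. ∎

### A.2 Weighted Trees and Their Refinement

A *weighted tree* has a strictly concave quadratic $p_v$ at each node. Define

$$G_v=p_v+\sum_{w:\,\mathrm{pa}(w)=v}\max(0,G_w).$$

**Lemma A.1.** Suppose that $\gamma_v:=\max_{[-1,1]}G_v$ is positive at every non-root node. Then the Gaussian Potts tree with these weights and penalties has $M_v=G_v$ on $[-1,1]$. The same holds for truncated total variation if $\tau$ is a Lipschitz constant of all the $G_v$ on $[-1,1]$.

*Proof.* Use induction from the leaves. If $M_v=G_v$, then for either penalty
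$$m_v(y)=\max\Big(G_v(y),\ \max_{[-1,1]}G_v-\gamma_v\Big)=\max(G_v(y),0).\qquad∎$$

Fix $\delta=1/20$ and $L=2000$. Call a real quadratic $p$ *admissible* if its leading coefficient is $-a<0$ and both of its complex roots have modulus at most $\delta$. For real $u$, it then satisfies

$$|p(u)|\le4a\delta^2\ \text{ if }|u|\le\delta,\qquad a(|u|-\delta)^2\le-p(u)\le a(|u|+\delta)^2\ \text{ if }|u|>\delta.\tag{2}$$

We call the elements of $\mathcal A$ *digits*. Since $1/23\le\lambda_A\le3$, distinct digits $A,A'$ satisfy

$$p_A(y)\ge-12a\delta^2>-\tfrac a{23}(1-2\delta)^2\ge p_{A'}(y)\qquad\text{whenever }|y-A|\le\delta.\tag{3}$$

For $\pi\in\mathcal A\cup\{*\}$, the *$\pi$-refinement* of a weighted tree modifies every node as follows, where $p$ is the weight of that node.

- If $\pi=A$ is a digit, replace the weight by $p_A$.
- If $\pi=*$, replace the weight by $p_{24}$. Attach a new path with successive weights $p_{12}-p_{24}$, $p_8-p_{12}$, $p_6-p_8$. Also attach a new leaf with weight $p-12p''$.

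Finally, substitute $y=Lu$ in all weights.

A digit $A$ *matches* $\pi$ if $\pi\in\{A,*\}$. Put $\phi_A(u)=(u+A)/L$. The eight intervals $\phi_A([-\delta,\delta])$ are disjoint and lie in $[-\delta,\delta]$.

**Lemma A.2.** Refine a tree with admissible weights, and write $\widehat G_v$ for the new value functions.

(i) All resulting weights are admissible. The weight of each added node is positive somewhere in $[-\delta,\delta]$.

(ii) Let $v$ be an old node. Then $\widehat G_v(\phi_A(u))=\lambda_AG_v(u)$ for every matching digit $A$ and every $|u|\le\delta$. At all other points, $\widehat G_v<0$.

*Proof.* (i) Since $100/L=\delta$, it suffices to check that, before rescaling, all weights are strictly concave with roots of modulus at most $100$, and added weights are positive somewhere. This is clear for $p_A$.

The polynomial $p-12p''=p+24a$ is strictly concave, positive at $0$ and negative for $|y|\ge100$.

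A path weight $p_A-p_{A'}$ has $\lambda_A\ge3\lambda_{A'}$, so it is strictly concave. By (3), it is positive at $A$. For $|y|\ge100$, (2) bounds it above by
$$a\lambda_{A'}\big[(|y|+25)^2-3(|y|-25)^2\big]<0.$$

(ii) Consider the new weight of $v$ together with the contributions of the nodes just attached to it. Before rescaling, their total is $\max_A p_A(y)$, taken over the matching digits. For $\pi=*$, this follows by telescoping along the path and applying (1).

By (3), the total equals $\lambda_Ap(y-A)$ within distance $\delta$ of a matching digit $A$. By (2), it is negative elsewhere. This holds at every old node with the same $A$ and $\lambda_A$. The claim follows by induction from the leaves, since $\max(0,\cdot)$ is positively homogeneous. ∎

Start from a single node with an admissible weight $p$, the *seed*, and refine successively by $\pi_1,\dots,\pi_k$. The result has at most $5^k$ nodes and height at most $3k$. For $\mathbf A\in\mathcal A^k$, put
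$$\phi_{\mathbf A}=\phi_{A_k}\circ\dots\circ\phi_{A_1},\qquad\lambda_{\mathbf A}=\prod_i\lambda_{A_i}.$$
The $8^k$ *cells* $\phi_{\mathbf A}([-\delta,\delta])$ are disjoint. By Lemma A.2, the value function $G$ of the root satisfies

$$G(\phi_{\mathbf A}(u))=\lambda_{\mathbf A}\,p(u)\ \text{ on cells matching the pattern},\qquad G<0\ \text{ elsewhere}.\tag{4}$$

**Computing the penalties.** Every $G_v$ is negative outside $[-\delta,\delta]$, because all weights are. When a node is added, its $G_v$ is a maximum of at most three explicit concave quadratics. So $\gamma_v$ can be computed directly, and it is positive by Lemma A.2(i). By part (ii), each later refinement multiplies a positive $\gamma_v$ by the largest matching $\lambda_A$.

Thus Lemma A.1 applies. Each refinement acts on coefficients by fixed rational linear maps. If the seed has $b$ bits, all weights and penalties have $O(k+b)$ bits and can be computed in time $5^k\,\mathrm{poly}(k,b)$.

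### A.3 Proof of Theorem 4.3

(a) Use the seed $-u^2$ and the pattern $(*,\dots,*)$. The tree has exactly $5^k$ nodes. By (4), on each cell $G$ is a nonzero quadratic with a double root in that cell. These $8^k$ quadratics are distinct, so $G$ has at least $8^k$ pieces.

Join the roots of two copies by an edge with any positive penalty. Wherever the combined tree is rooted, one copy keeps its orientation. By Lemma A.1, its top variable has the message $G$.

(b) SETH states that for every $\varepsilon'>0$ there is a width $\ell$ such that $\ell$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\varepsilon')N})$ (Impagliazzo & Paturi, 2001).

Take an $\ell$-CNF formula with $N$ variables and $m\ge1$ distinct nonempty clauses. Group the variables into $k=\lceil N/3\rceil$ triples, padding if necessary. Identify the assignments to a triple with the digits. Put $\eta=\delta^2/m$ and build the following trees.

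- The main tree has seed $-(m-\tfrac12)\eta-u^2$ and pattern $(*,\dots,*)$.
- For each clause and each satisfying assignment to the triples it touches, there is a tree with seed $\eta-u^2$. Its pattern fixes those digits and has $*$ elsewhere.

Both seeds are admissible. Attach the roots of all clause trees as children of the main root. Their penalties are positive and are computed as above, starting from $\eta$.

Let $\sigma(\mathbf A)$ be the number of clauses that $\mathbf A$ satisfies. Exactly $\sigma(\mathbf A)$ clause trees match $\mathbf A$. By (4), the value function of the combined tree is negative outside the cells, and at $\phi_{\mathbf A}(u)$ it equals

$$\lambda_{\mathbf A}\Big[-(m-\tfrac12)\eta-u^2+\sigma(\mathbf A)\max(0,\eta-u^2)\Big].$$

This is positive at $u=0$ if $\sigma(\mathbf A)=m$, and is negative throughout the cell otherwise. By Lemma A.1, the maximum log-density is positive exactly when the formula is satisfiable.

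The instance has $\max(m,5^k)\le n\le(1+8^\ell m)5^k$ variables, height at most $3k+1$, and parameters of $O(\log n)$ bits. For truncated total variation, the slope $\tau=\lceil\sum_v\max_{[-1,1]}|p_v'|\rceil$ also has $O(\log n)$ bits.

We may assume $\varepsilon<\beta-1$. An algorithm running in time $O(n^{\beta-\varepsilon})$ would then decide $\ell$-SAT in time
$$5^{(\beta-\varepsilon)k}\,\mathrm{poly}(N)=2^{(1-\varepsilon/\beta)N}\,\mathrm{poly}(N)$$
for every fixed $\ell$. This contradicts SETH. ∎

## Appendix B: Proofs of the Upper Bounds

All implied constants are absolute.

### B.1 Regular Spaces of Polynomials

For a complex polynomial $f$, let $\|f\|_{x,\rho}=\max_{|z-x|\le\rho}|f(z)|$. A linear space $U$ of polynomials is *$K$-regular at $(x,\rho)$* if

$$\|f\|_{x,50\rho}\le2^K\|f\|_{x,\rho}\qquad\text{for all }f\in U.$$

Subspaces inherit this property. We use three classical facts.

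- **Bernstein's growth inequality.** A polynomial of degree at most $N$ satisfies $\|f\|_{x,50\rho}\le50^N\|f\|_{x,\rho}$. These polynomials thus form a $6N$-regular space at every $(x,\rho)$.
- **Jensen's formula.** If $f(z_0)\ne0$ and $|f|\le2^E|f(z_0)|$ on $|z-z_0|\le r$, then $f$ has at most $E$ zeros in $|z-z_0|\le r/2$. In particular, a nonzero member of a space that is $K$-regular at $(x,\rho)$ has at most $K$ zeros in $|z-x|\le\rho$.
- **Landau's lemma** (Titchmarsh, 1986, §3.9, Lemma α). Under the same hypothesis, $|f'/f-\sum_\omega(z-\omega)^{-1}|=O((E+1)/r)$ on $|z-z_0|\le r/4$. The sum runs over the zeros in $|z-z_0|\le r/2$, with multiplicity.

In Lemmas B.1–B.4, $K\ge2$ is an integer, $U$ is $K$-regular at $(0,1)$, and $1\le\dim U\le K$. Given a center $\zeta$, write $[f]_j$ for the Taylor coefficients of $f$ at $\zeta$, and put $\mu_f(s)=\max_j|[f]_j|s^j$.

**Lemma B.1.** Let $0\ne f\in U$, $\zeta\in[-1,1]$ and $0<s\le12$. Every index attaining $\mu_f(s)$ is at most $K$. Moreover, $\|f\|_{0,1}\le2\mu_f(12)$.

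*Proof.* First,
$$\|f\|_{0,1}\le\|f\|_{\zeta,2}\le\mu_f(12)\sum_j6^{-j}\le2\mu_f(12).$$
Maximizing indices do not decrease as $s$ grows, so it suffices to consider an index $\nu$ attaining $\mu_f(12)$. Cauchy's estimate gives $\|f\|_{0,50}\ge\|f\|_{\zeta,48}\ge4^\nu\mu_f(12)$. Hence $4^\nu\le2^{K+1}$. ∎

**Lemma B.2.** The Wronskian $W$ of a basis of $U$ satisfies $\|W\|_{0,13}\le2^{K^{O(1)}}\|W\|_{0,1}$.

*Proof.* A change of basis multiplies $W$ by a constant, so we may choose the basis. Let $k=\dim U$. For a set $I$ of $k$ exponents, let $\Delta_I$ be the corresponding minor of the coefficient matrix of a fixed basis, and let $\Sigma I$ be the sum of the elements of $I$.

Call $I$ *optimal at $\rho\le1$* if it maximizes $|\Delta_I|\rho^{\Sigma I}$. By Cramer's rule, $U$ then has a basis

$$f_a=z^a+\sum_{j\notin I}c_{aj}z^j\quad(a\in I),\qquad|c_{aj}|\rho^j\le\rho^a.$$

Lemma B.1 gives $a\le K$ for all $a\in I$. So, for $\rho\le1$, the function $\log\max_I|\Delta_I|\rho^{\Sigma I}$ is convex and piecewise linear in $\log\rho$, with integer slopes in $[0,K^2]$. It has at most $K^2$ corners.

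Put $\Lambda=2^{10K^3}$. By pigeonhole, there is a $\rho\in[\Lambda^{-2K^2-1},\Lambda^{-1}]$ such that a single set $I$ is optimal throughout $[\rho/\Lambda,\rho\Lambda]$. Optimality at the two endpoints gives

$$|c_{aj}|\rho^{j-a}\le\Lambda^{-|j-a|}.$$

We use this basis. With $\theta=z\,d/dz$, we have $z^{\binom k2}W=\det(\theta^if_a)_{0\le i<k,\,a\in I}$. On $|z|=\rho$,

$$\theta^if_a=z^a(a^i+e_{ia}),\qquad|e_{ia}|\le2\sum_{m\ge1}(K+m)^K\Lambda^{-m}\le4\cdot2^{K^2}/\Lambda.$$

The Vandermonde determinant $\det(a^i)$ is a nonzero integer. All entries, perturbed or not, have modulus at most $2^{K^2}$. The perturbation therefore changes the determinant by at most $4k\,k!\,2^{K^3}/\Lambda\le1/2$. It follows that

$$\|W\|_{0,1}\ge\tfrac12\rho^{K^2}\ge2^{-K^{O(1)}}.$$

In the other direction, the coefficients of $f_a$ with index at most $K$ have modulus at most $\rho^{-K}$. Lemma B.1 and regularity give $\|f_a\|_{0,50}\le2^{K+1}12^K\rho^{-K}$. Cauchy's estimates for the derivatives now give $\|W\|_{0,13}\le2^{K^{O(1)}}$. ∎

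Away from a few points, $K$ can now be replaced by a bound that depends only on the dimension.

**Lemma B.3.** Let $r=\dim U$. There are a nonempty set $Z\subset[-1,1]$ of size $K^{O(1)}$ and a number $\Gamma=K^{O(1)}$ with the following property. If $x\in[-1,1]$ and $0<\rho\le\operatorname{dist}(x,Z)/\Gamma$, then $U$ is $150r^2$-regular at $(x,\rho)$.

*Proof.* Fix a basis $f_1,\dots,f_r$. Put $W_0=1$, $W_k=W(f_1,\dots,f_k)$ and
$$u_k=\frac{W_k'}{W_k}-\frac{W_{k-1}'}{W_{k-1}}.$$
Let $z_k$ maximize $|W_k|$ on the unit disc. Apply Lemma B.2 to the span of $f_1,\dots,f_k$, and then the classical facts on the disc $|z-z_k|\le12$. They show that $W_k$ has $K^{O(1)}$ zeros $\omega$ within distance $6$ of $z_k$, and that

$$\Big|\frac{W_k'}{W_k}-\sum_\omega\frac1{z-\omega}\Big|\le K^{O(1)}\qquad\text{on }|z|\le2.$$

Let $Z$ consist of $0$ and, for each such zero of each $W_k$, the nearest point of $[-1,1]$. Take $x\in[-1,1]\setminus Z$ and put $s=\operatorname{dist}(x,Z)\le1$. All these zeros are at distance at least $s$ from $x$. Hence, on $|z-x|\le s/2$, no $W_k$ vanishes and $|u_k|\le\Gamma/s$, for a suitable $\Gamma=K^{O(1)}$ with $\Gamma\ge100$.

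Given $\rho\le s/\Gamma$, rescale $(x,\rho)$ to $(0,1)$. Now $|u_k|\le1$ on $|z|\le50$. For $f\in U$, put $y_k=W(f_1,\dots,f_{k-1},f)/W_{k-1}$. Jacobi's identity for Wronskians gives

$$y_1=f,\qquad y_k'=u_ky_k+y_{k+1},\qquad y_{r+1}=0.$$

By Cauchy's estimate, $\|y_{k+1}\|_{0,1-k/r}\le(r+1)\|y_k\|_{0,1-(k-1)/r}$. So $|y_k(0)|\le(r+1)^{r-1}\|f\|_{0,1}$ for all $k\le r$. Grönwall's inequality along rays, in the maximum norm, then yields

$$\|f\|_{0,50}\le e^{100}(r+1)^{r-1}\|f\|_{0,1}\le2^{150r^2}\|f\|_{0,1}.\qquad∎$$

These discs shrink as they approach $Z$, so finitely many cannot cover $[-1,1]\setminus Z$. However, the zeros that matter to us occupy few scales. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$.

**Lemma B.4.** Let $g_1,\dots,g_R\in U$ with $R\le K$, and let $\zeta\in[-1,1]$. As $x$ ranges over the zeros in $[-1,1]\setminus\{\zeta\}$ of all nonzero signed sums of the $g_i$, the integer $\lfloor\log_2|x-\zeta|\rfloor$ takes $K^{O(1)}$ values.

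*Proof.* We first prove the weak form of Goemans's lemma that we need: the moduli of the nonzero signed sums of $R$ fixed numbers occupy $K^{O(1)}$ dyadic intervals.

It suffices to exclude $R+1$ such sums in which each exceeds the next in modulus by a factor of $(R+1)!$. By Cramer's rule, their coefficient vectors would satisfy a nontrivial integer relation with coefficients of modulus at most $R!$. In the resulting relation among the sums, the first nonzero term would exceed all later terms combined. This is impossible.

Now let $f$ be a nonzero signed sum of the $g_i$ with $f(x)=0$. Put $s=|x-\zeta|\le2$, and let $a\le K$ attain $\mu_f(s)$. The Taylor terms cancel at $x$, and $2\sum_{m\ge1}3^{-m}=1$. So some $b\ne a$ satisfies

$$3^{-|b-a|}\mu_f(s)\le|[f]_b|s^b\le\mu_f(s).$$

If $b>a$, Lemma B.1 gives
$$2^b\mu_f(s)\le|[f]_b|(6s)^b\le\mu_f(6s)\le6^K\mu_f(s).$$
Thus $b\le3K$ in every case, and

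$$\left|\log_2s-\frac{\log_2|[f]_a|-\log_2|[f]_b|}{b-a}\right|\le\log_23.$$

There are $O(K^2)$ pairs $(a,b)$. For each pair, $[f]_a$ and $[f]_b$ are nonzero signed sums of $R$ fixed numbers. The first part of the proof now gives the claim. ∎

**Proposition B.5 (Covering).** Suppose that $g_1,\dots,g_R$ span a space $U$ that is $K$-regular at $(x_0,\rho_0)$, with $2\le R\le K$. Consider the zeros in $[x_0-\rho_0,x_0+\rho_0]$ of all their nonzero signed sums. These zeros can be covered by $K^{O(1)}$ single points and $K^{O(1)}$ intervals $[x-\rho,x+\rho]$ for which $U$ is $150R^2$-regular at $(x,\rho)$.

*Proof.* We may assume $U\ne0$ and $(x_0,\rho_0)=(0,1)$. Take the points of $Z$ from Lemma B.3. Classify every other zero $x$ by a nearest point $\zeta\in Z$ and by $j=\lfloor\log_2|x-\zeta|\rfloor$. Lemma B.4 leaves $K^{O(1)}$ classes.

In each class, choose a maximal $\rho$-separated subset, where $\rho=2^j/\Gamma$. It has at most $4\Gamma+1$ points. The intervals of radius $\rho$ around these points cover the class, and Lemma B.3 applies to each of them. ∎

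### B.2 Counting Breakpoints

Let $S(F)$ consist of the breakpoints of $F$ and the isolated zeros of $F'$ within its pieces. We set $F'=0$ on pieces where $F=-\infty$.

Define classes $\mathcal F_H$ as follows. A member of $\mathcal F_0$ is basic on an interval, possibly a single point, and equals $-\infty$ outside it. A function $F$ belongs to $\mathcal F_{H+1}$ if there are $F_1,F_2\in\mathcal F_H$ such that one of the following holds:

- $F=F_1+F_2$.
- On each component of $\mathbb R\setminus(S(F_1)\cup S(F_2))$, we have $F=\max(F_1,F_2,e)$ for a constant $e\in\mathbb R\cup\{-\infty\}$. The constant may depend on the component, and the values of $F$ at the omitted points are arbitrary.

These classes increase with $H$, since we may add zero. They are closed under nonconstant affine substitutions.

**Theorem B.6.** Every $F\in\mathcal F_H$ has $(2^{H+1}q)^{O(1)}$ breakpoints, and $S(F)$ is finite.

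*Proof.* Represent $F$ by a complete binary tree of depth $H$, with a function $F_v$ at each node.

**Step 1: nested breakpoint sets.** At a leaf, let $B_v$ consist of the endpoints of its interval and, if its polynomial $Q$ is nonzero, the real zeros of $Q$. Then $|B_v|\le q+2$.

At a node with children $a,b$, let $C_v$ be the set of isolated zeros of $F_a'$, $F_b'$ and $F_a'-F_b'$ outside $B_a\cup B_b$. The set $B_a\cup B_b\cup C_v$ contains $S(F_a)\cup S(F_b)$. On each complementary interval, every finite pairwise difference of $F_a,F_b,e$ is constant or strictly monotone. If $v$ is a maximum node, add the at most three isolated crossings in each such interval. Call the resulting set $B_v$. Then

$$|B_v|\le4(|B_a|+|B_b|+|C_v|)+3.\tag{5}$$

On each component of $\mathbb R\setminus B_v$, the function $F_v$ has no breakpoint, and $F_v'$ is one of $0$, $F_a'$, $F_b'$, $F_a'+F_b'$. By induction, all derivatives are piecewise rational and all these sets are finite.

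Let $N_H$ be the supremum of $|B_{\rm root}|$ over trees of depth $H$. For $H\ge1$, we must bound $C=C_{\rm root}$.

**Step 2: windows.** Let $D$ be the product of the nonzero polynomials $Q$ at the leaves. Each $DF_v'$ is piecewise a polynomial of degree at most $q_0=2^{H+1}q$.

For $1\le t\le H$, let $B^{(t)}$ be the union of the sets $B_v$ at depth $t$. These sets decrease with $t$, and $|B^{(t)}|\le2^tN_{H-t}$. A *$t$-window* is a component of $\mathbb R\setminus B^{(t)}$. Its *generators* are the $2^t$ polynomials that agree on it with $DF_v'$, for $v$ at depth $t$. Step 1 gives two facts.

- For $t\le t'$, each $t$-window lies in a $t'$-window, and its generators lie in the span of that window's generators.
- For every $t$, each point of $C$ lies in a $t$-window and is a zero of a nonzero signed sum of its generators. Here we use that the two children of the root have disjoint sets of descendants.

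**Step 3: halving the depth.** Put $t_0=H$ and $t_{i+1}=\lceil t_i/2\rceil$, stopping when $t_m=1$. Let $K_{-1}=6q_0$ and $K_i=150\cdot4^{t_i}$ for $i\ge0$.

We construct families $\mathcal K_i$ of disjoint intervals that cover $C$. For $i\ge0$, each member that is not a single point will have two properties:

- it lies in one $t_i$-window;
- it lies in an interval $[x-\rho,x+\rho]$ such that the span of that window's generators is $K_i$-regular at $(x,\rho)$.

Let $\mathcal K_{-1}$ consist of one bounded interval containing $C$. The space of all polynomials of degree at most $q_0$ is $K_{-1}$-regular there.

To obtain $\mathcal K_i$, delete the points of $B^{(t_i)}$ from the members of $\mathcal K_{i-1}$. This removes no point of $C$. By disjointness, it leaves at most $|\mathcal K_{i-1}|+|B^{(t_i)}|$ intervals.

Keep those that are single points. Every other interval $J$ lies in one $t_i$-window, whose generators belong to the preceding $K_{i-1}$-regular space. Apply Proposition B.5 with $R=2^{t_i}$ and $K=K_{i-1}$. Intersect the resulting cover with $J$, and subdivide at endpoints to make it disjoint. This gives

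$$|\mathcal K_i|\le K_{i-1}^{O(1)}\big(|\mathcal K_{i-1}|+|B^{(t_i)}|\big).\tag{6}$$

Since $K_m=600$, Jensen's formula shows that each member of $\mathcal K_m$ contains $O(1)$ points of $C$.

**Step 4: the recurrence.** We have $t_{j+1}\le\frac23t_j$ for $j<m$, and $t_{i-1}\le2t_i$. Hence $\prod_{j=i}^mK_{j-1}=2^{O(t_i)}$ for $i\ge1$. Also $|B^{(H)}|\le2^H(q+2)$. Unrolling (6) therefore gives

$$|C|\le q_0^{O(1)}+\sum_{t=1}^H2^{O(t)}N_{H-t}.$$

Combining this with (5) and $N_0\le q+2$, there is an absolute constant $\kappa_0\ge2$ such that, for all $H\ge0$,

$$N_H\le(2^{H+1}q)^{\kappa_0}+\sum_{t=1}^H2^{\kappa_0t}N_{H-t}.$$

Since $\sum_{t\ge1}4^{-t}=1/3$, induction yields $N_H\le2(2q)^{\kappa_0}2^{(\kappa_0+2)H}$. ∎

### B.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* We show that every message lies in $\mathcal F_H$ for some $H$ with $2^H\le n(c+1)^{O(h)}$. All functions involved are bounded above on bounded intervals, so no supremum below is $+\infty$.

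Suppose $M_v\in\mathcal F_H$. Add the two lines bounding $X_v$ to the arrangement of its parent edge. Cut along the lines $y=\text{const}$ through all vertices. The strip where $M_v$ can be finite splits into $O(c^3)$ cells. On each cell the factor is $\alpha(x)+\tilde\alpha(y)$, and $G=\alpha+M_v\in\mathcal F_{H+1}$. There are three kinds of cell.

1. A cell contained in a line $y=\text{const}$ contributes a member of $\mathcal F_0$.
2. A cell $\{x=l(y),\ y\in I\}$, with $l$ affine, contributes $\tilde\alpha|_I+G\circ l$. If $l$ is constant, so is $G\circ l$.
3. A cell $\{l(y)<x<u(y),\ y\in I\}$, with $l,u$ affine, contributes $\tilde\alpha|_I+\sup_{l(y)<x<u(y)}G(x)$.

Here $\tilde\alpha|_I$ equals $-\infty$ outside $I$.

In the third case, put $F_1=G\circ l$ and $F_2=G\circ u$. For a constant bound, use instead the one-sided limit of $G$ from inside the cell. Let $e(y)$ be the largest value or one-sided limit of $G$ at a point $x\in S(G)$ with $l(y)<x<u(y)$, or $-\infty$ if there is no such point.

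The function $e$ can change only on $S(F_1)\cup S(F_2)$. Since $G$ is monotone between points of $S(G)$, the supremum equals $\max(F_1,F_2,e)$ at all other points of $I$. It therefore agrees on $I$ with a member of $\mathcal F_{H+2}$. A balanced maximum over the cells gives $m_v\in\mathcal F_{H+O(\log(c+1))}$. Similarly, $f_v\in\mathcal F_{O(\log(c+1))}$.

By Kraft's inequality, a sum of functions $F_i\in\mathcal F_{H_i}$ lies in $\mathcal F_H$ whenever $2^H\ge\sum_i2^{H_i}$. Let $s_v$ be the least value of $2^H$ with $M_v\in\mathcal F_H$. Then

$$s_v\le(c+1)^{O(1)}\Big(1+\sum_{w:\,\mathrm{pa}(w)=v}s_w\Big),$$

so $s_v\le n(c+1)^{O(h)}$. Theorem B.6 gives the upper bound, and Proposition 4.1 gives the matching order of the logarithm. ∎

*Proof of Theorem 5.2.* Brent's (1974) depth reduction converts a division-free formula with $s$ leaves into an equivalent binary formula of depth $O(\log s)$. It uses only commutativity, associativity and distributivity, so it applies over $(\max,+)$. The function therefore lies in $\mathcal F_{O(\log s)}$, and Theorem B.6 applies.

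In a Potts model, $m_v=\max(M_v,\ \sup M_v-\gamma_v)$, and the second argument is a constant. Every message is thus a formula with $O(n)$ leaves. In a series-parallel digraph with negated weights, series composition is a sum and parallel composition is a maximum. ∎
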